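# COUNTING MULTI-INDEX ASSIGNMENTS ON SUBLATTICES

Claude

*Autonomous unpublished manuscript*

When the permitted cells of an axial $k$-index assignment problem of order $n$ form a sublattice and the cost is submodular, the greedy algorithm of Queyranne, Spieksma and Tardella (1998) finds one assignment that is as cheap as any fractional solution. We ask how many assignments are as cheap as a given fractional solution, for all such lattices and costs at once. Up to a factor $k^{O(kn)}$, this number equals a product over minimum spanning trees and is at least the exponential of the entropy of the solution. Consequently, every log-supermodular array whose sections sum to one has permanent at least $(11k)^{-2(k-1)(n-1)}$. For fixed $k$ and $\varepsilon>0$, we also give a deterministic polynomial-time algorithm that estimates, within a factor $e^{\varepsilon n}$, the number of assignments on a sublattice, or their partition function under a submodular cost. These results require no density assumption.

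**1. Introduction.** The linear relaxation of an ordinary assignment problem has two remarkable properties. It has an integer optimum, and it determines the number of integer solutions within a factor $e^n$. The second property rests on van der Waerden's bound $n!/n^n$ for the permanent of a doubly stochastic matrix (Egorychev 1981, Falikman 1981); see Linial et al. (2000) for its algorithmic use. Both properties fail for axial problems with $k\ge3$ indices, where a feasible relaxation need not contain an integer point. Extending work of Hoffman (1963) and Bein et al. (1995), Queyranne et al. (1998) recovered the first property when the permitted cells form a sublattice and the cost is submodular.

In this paper, we show that the same hypotheses recover the second property, with a base depending on $k$. The greedy assignment improves on a fractional solution $x$ without looking at the cost. We count, within a factor $k^{O(kn)}$, all the assignments that do so. This gives a bound of van der Waerden type for all log-supermodular arrays with unit section sums. It also shows that the oracle driving the greedy algorithm can estimate the number of feasible assignments within a factor $e^{O(kn)}$, in $kn$ calls. For fixed $k$, we then reduce the factor to $e^{\varepsilon n}$ in polynomial time.

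The closest earlier results need density. Barvinok and Samorodnitsky (2011) estimate the permanent of a $k$-dimensional array within a polynomial factor when all entries are positive and within a constant ratio of each other. Kwan et al. (2024), following Cuckler and Kahn (2009), count perfect matchings by entropy in hypergraphs above the Dirac threshold. A sublattice, however, may have bounded degrees, or may bind some indices tightly and others loosely, in a pattern that changes along the chains. For $k=2$, sublattices are the monotone graphs of Diaconis et al. (2001), and far more accurate randomized estimates are known (Jerrum et al. 2004, Dyer et al. 2017). For $k\ge3$ we know of no earlier estimate for general sublattices within a simply exponential factor.

The paper is organized as follows. In §2, we give definitions and the known results that we use. In §3, we construct a large family of cheap assignments and prove the counting theorem. In §4, we present the approximation scheme. In §5, we give two consequences and state what remains open.

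**2. Assignments, crossing numbers, and log-supermodular arrays.** Let $k\ge2$, $K=\{1,\dots,k\}$ and $A=[n]^k$, with componentwise join $\vee$ and meet $\wedge$. The elements of $A$ are *cells*. Cell $a$ uses the *labels* $(i,a_i)$, and the cells using a given label form a *section*. A *matching* is a set of cells using no label twice, and an *assignment* is a matching of $n$ cells. A *fractional assignment* is an array $x\ge0$ with all section sums equal to one. We write $x(E)$ for the mass of a set $E$, $|x|$ for the total mass, and

$$\operatorname{Ent}(x)=\sum_a x_a\ln\frac1{x_a},\qquad D(x\|y)=\sum_a x_a\ln\frac{x_a}{y_a},\qquad \operatorname{per}x=\sum_M\prod_{a\in M}x_a ,$$

where $M$ ranges over assignments. Throughout, $R=(k-1)(n-1)$.

A function $w$ on a sublattice $B\subseteq A$ is *submodular* if $w(a\vee b)+w(a\wedge b)\le w(a)+w(b)$. An assignment $M$ *dominates* $x$ if $M\subseteq B$ and $w(M)\le w\cdot x$ for every sublattice $B$ containing the support of $x$ and every submodular $w$ on $B$.

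*Crossing numbers.* For a fractional assignment $x$ and a *cut* $s\in\{0,\dots,n\}$, let

$$h^x_{ij}(s)=x\{a: a_i\le s<a_j\}.$$

These numbers are symmetric in $i,j$, because $x\{a_i\le s\}=x\{a_j\le s\}$. They satisfy the triangle inequality, vanish at $s=0$ and $s=n$, and are 1-Lipschitz in $s$. The indicator of $\{a_i\le s<a_j\}$ is submodular. For any symmetric family $p=(p_{ij}(s))$, define

$$\tau(p)=\prod_{s=1}^{n-1}\ \min_F\prod_{ij\in F}\max\{1,p_{ij}(s)\},$$

where $F$ ranges over the spanning trees on $K$.

*Known results.* An array $T\ge0$ is *log-supermodular* (or MTP$_2$; see Karlin and Rinott 1980) if $T_aT_b\le T_{a\vee b}T_{a\wedge b}$ for all $a,b$. We use the following facts.

(F1) Let $y\ge0$ be supported on a sublattice $B$, and let $w$ be submodular on $B$. The unique array with the same section sums as $y$ whose support is a chain is supported on $B$. There are prices $\pi_{il}$ such that $\bar w(a)=w(a)-\sum_i\pi_{i,a_i}$ is nonnegative on $B$ and zero on this chain. This is Theorem 3.1 of Queyranne et al. (1998), after adjoining a zero element. For unit section sums, the chain is the diagonal.

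(F2) If $T$ is log-supermodular, then $T(E)T(E')\le T(E\vee E')T(E\wedge E')$ for all sets $E,E'$. Hence its marginals are log-supermodular (Ahlswede and Daykin 1978).

(F3) Under a log-supermodular probability distribution, functions that increase on the support are nonnegatively correlated (Fortuin et al. 1971).

(F4) Distributions with $\nu(b)\nu'(b')\le\nu(b\wedge b')\nu'(b\vee b')$ for all $b,b'$ can be coupled so that $b\le b'$ (Holley 1974). Thus the conditional distributions of a log-supermodular array increase stochastically with the values of the fixed coordinates.

*Scaling.* For a sublattice $B$ containing an assignment and a submodular $w$, let

$$Z(B,w)=\sum_{M\subseteq B}e^{-w(M)},\qquad \Gamma(B,w)=\max_x\,\{\operatorname{Ent}(x)-w\cdot x\},$$

with the maximum over fractional assignments on $B$. An assignment is determined by the cell it takes from each section of the first chain. So a random assignment $M$ with mean $x$ has Shannon entropy

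$$\mathsf H(M)\le\operatorname{Ent}(x).\tag{1}$$

Drawing $M$ with probability proportional to $e^{-w(M)}$ gives $\ln Z\le\Gamma$.

We call the maximizer $T$ the *scaling* of $(B,w)$. Since $-t\ln t$ has infinite slope at $0$, the support of $T$ contains that of every feasible $x$. This support is a sublattice, because mass can be moved from $a,b$ to $a\vee b,a\wedge b$. On it, Lagrange multipliers show that $\ln T_a+w(a)$ is a sum of prices. Therefore $T$ is log-supermodular, and for every feasible $x$,

$$Z=e^{\Gamma}\operatorname{per}T,\qquad \operatorname{Ent}(x)-w\cdot x=\Gamma-D(x\|T).\tag{2}$$

**3. A family of cheap assignments.** Both of our bounds use a randomly shifted dyadic partition, a device familiar from geometric approximation (e.g., Arora 1998). Give *rank* $0$ to the even or to the odd integers, at random. Give rank $1$ to every second remaining integer, again choosing between the two ways at random, and so on. The rank $r(s)$ of $s$ equals $r$ with probability $2^{-r-1}$. Let

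$$I_s=(s-2^{r(s)},\,s+2^{r(s)}].$$

Any two of these intervals are nested or disjoint, and the ends of $I_s$ have higher rank than $s$.

The first lemma bounds entropy along trees, as in Chow and Liu (1968), but with a different tree at each cut.

LEMMA 3.1. *Every fractional assignment satisfies $e^{\operatorname{Ent}(x)}\le(4e)^R\,\tau(2h^x)$.*

PROOF. Draw $a$ from $x/n$, so that $\operatorname{Ent}(x)=n(\mathsf H(a)-\ln n)$. Reveal the bits $Y_i(s)=1[a_i>s]$, taking the cuts $1,\dots,n-1$ in order of nonincreasing rank. At cut $s$, follow a tree attaining the minimum in $\tau(2h^x)$, rooted at index $1$. In the chain rule, the root bits contribute at most $\mathsf H(a_1)=\ln n$ in total.

Consider an index $i$ with parent $j$, and write $r=r(s)$ and $h=h^x_{ij}(s)$. Let $\phi(t)$ be the binary entropy of $\min\{t,1/2\}$, a concave nondecreasing function. The earlier bits determine whether $a_i\in I_s$, and they determine $Y_i(s)$ if $a_i\notin I_s$. The event $a_i\in I_s$ has probability $P\le2^{r+1}/n$, and $Y_i(s)\ne Y_j(s)$ has probability $2h/n$. Hence $Y_i(s)$ contributes at most

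$$P\,\phi\Big(\frac{2h}{nP}\Big)\le\frac{2^{r+1}}n\,\phi(2^{-r}h).$$

Averaging over rankings, each tree edge contributes at most $\psi(h)=\sum_{r\ge0}\phi(2^{-r}h)$ to $\operatorname{Ent}(x)$.

It remains to show that $\psi(h)\le\ln(4e\max\{1,2h\})$. By monotonicity we may assume $h\ge1/2$. Write $h=2^mt$ with $m\ge0$ an integer and $1/4<t\le1/2$. Using $\phi(u)\le u\ln(e/u)$ for $u\le1/2$,

$$\psi(h)\le m\ln2+\sum_{r\ge0}2^{-r}t\ln\frac{2^re}{t}=\ln h-\ln t+2t\ln\frac{2e}t .$$

The sum of the last two terms increases on $[1/4,1/2]$ and equals $\ln(8e)$ at $1/2$. □

Now let $p$ be a symmetric family of nonnegative 1-Lipschitz functions on $\{0,\dots,n\}$ that vanish at both ends. Call $I_s$ *free* for $\{i,j\}$ if $2^{r(s)}\le p_{ij}(s)$. By the Lipschitz property, a free interval lies in $(0,n]$, and every $I_t$ inside it is free. Let $\mathcal F(p)$ be the set of assignments such that, whenever a cell has $a_i\ne a_j$, both positions lie in one interval that is free for $\{i,j\}$.

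LEMMA 3.2. *For some ranking, $|\mathcal F(p)|\ge e^{-R}\tau(p)$.*

PROOF. An assignment with numbered cells consists of $k$ bijections from $n$ tokens to $[n]$. A bijection can be built by taking the cuts in order of nonincreasing rank and deciding which of the tokens destined for $I_s$ go above $s$. If this decision can be made in $N_s$ ways, then $\prod_sN_s=n!$.

At cut $s$, form the graph on $K$ of the pairs for which $I_s$ is not free, and let $c_s$ be its number of components. Require the indices in a component to make the same decision. This is possible because they also share a component for every interval containing $I_s$, and so have the same tokens in $I_s$. If a token ends at different positions for $i$ and $j$, their decisions differ at the smallest interval containing both positions, so that interval is free. Hence $|\mathcal F(p)|\ge\prod_sN_s^{c_s-1}$.

If $c_s>1$, then $N_s=\binom{2^{r+1}}{2^r}$ with $r=r(s)$. By Kruskal's rule, $c_s-1$ is the number of edges of weight at least $2^r$ in a minimum spanning tree for the weights $p_{ij}(s)$. For a tree edge of weight $t$, let $m\ge0$ be the least integer with $2^m>t$. The expected contribution of this edge to $\sum_s(c_s-1)\ln N_s$ is

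$$\sum_{r<m}2^{-r-1}\ln\binom{2^{r+1}}{2^r}=2^{-m}\ln\big((2^m)!\big)\ge\ln\frac{\max\{1,t\}}e .\qquad\square$$

We shall use an identity that underlies the description of sublattices by their two-dimensional projections (Topkis 1976):

$$\xi=\bigvee_{i\in K}\bigwedge_{j\in K}\zeta^{ij}\quad\text{whenever }\ \zeta^{ij}_i\ge\xi_i\ \text{ and }\ \zeta^{ij}_j\le\xi_j\ \text{ for all }i,j.\tag{3}$$

When $\xi_i\le\xi_j$, the diagonal point $\xi_i\mathbf 1$ can serve as $\zeta^{ij}$.

For use in §4, we bound costs in a slightly more general setting. Let $y\ge0$ be an array on $A$ with section sums at most one and integer mass $m\ge1$. For $t\in(0,m]$, let $q_i(t)$ be the least $l$ with $y\{a_i\le l\}\ge t$. The map $q(\xi)=(q_i(\xi_i))_{i\in K}$ is a lattice homomorphism from $(0,m]^k$ to $A$. Spreading each $y_a$ uniformly over $q^{-1}(a)$ gives a measure $\rho$ with Lebesgue marginals. Rounding all coordinates up turns $\rho$ into a fractional assignment $x$ of order $m$. For an assignment $M$ of order $m$ and $u\in[0,1)$, let

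$$M_u=\{q(a-u\mathbf 1):a\in M\}.$$

Since the section sums are at most one, each map $t\mapsto q_i(t-u)$ is injective on $[m]$. So $M_u$ is a matching, and it determines $M$. If $y$ is a fractional assignment, then $x=y$ and $M_u=M$.

LEMMA 3.3. *Let $M\in\mathcal F(h^x/(2k^2))$, and let $w$ be submodular on a sublattice $B$ containing the support of $y$. Then $M_u\subseteq B$ for all $u$, and $\int_0^1w(M_u)\,du\le w\cdot y$.*

PROOF. Take $\bar w$ from (F1), extend it by $+\infty$ outside $B$, and let $v=\bar w\circ q$. Then $v$ is submodular and nonnegative. It vanishes on the diagonal, whose image is the chain in (F1). Averaged over $u$, each label is used by $M_u$ with frequency equal to its section sum in $y$. The prices therefore cancel, and it suffices to prove

$$\sum_{a\in M}v(a-u\mathbf 1)\le\int v\,d\rho .\tag{4}$$

Let $\mathcal I_{ij}$ be the set of maximal intervals free for $\{i,j\}$. For $I=(l,l']\in\mathcal I_{ij}$, let

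$$c_{ij}(I)=\min\{v(\zeta):\zeta_j\le l,\ \zeta_i\ge l'\}.$$

Both $v(\zeta\vee\zeta')$ and $v(\zeta\wedge\zeta')$ are at most $v(\zeta)+v(\zeta')$. Apply (3) to $\xi=a-u\mathbf 1$. If $a_i>a_j$, take for $\zeta^{ij}$ a minimizer for the interval of $\mathcal I_{ij}$ containing both. Otherwise take a diagonal point. Exactly $|I|$ cells of $M$ have $a_i\in I$, so the left side of (4) is at most

$$\sum_{i\ne j}\ \sum_{I\in\mathcal I_{ij}}|I|\,c_{ij}(I).\tag{5}$$

On the other hand, $v(\zeta)\ge v(\zeta\wedge t\mathbf 1)+v(\zeta\vee t\mathbf 1)$ for every $t$. Applying this at the ends of the disjoint intervals of $\mathcal I_{ij}$, from left to right, gives

$$v(\zeta)\ge\sum_{(l,l']\in\mathcal I_{ij}}v\big((\zeta\vee l\mathbf 1)\wedge l'\mathbf 1\big).$$

The term for $I=I_s$ is at least $c_{ij}(I)$ when $\zeta_j\le l$ and $\zeta_i\ge l'$. The set of such $\zeta$ has $\rho$-measure at least $h^x_{ij}(s)-|I|$, which is at least $(k^2-1)|I|$ because $I$ is free. So each of the $k(k-1)$ inner sums in (5) is at most $(k^2-1)^{-1}\int v\,d\rho$. This proves (4). □

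THEOREM 3.4. *Let $x$ be a fractional assignment, and let $N(x)$ be the number of assignments that dominate it.*

(i) $(11k^2)^{-R}\,\tau(2h^x)\le N(x)\le11^R\,\tau(2h^x)$.

(ii) $N(x)\ge(11k)^{-2R}e^{\operatorname{Ent}(x)}$.

(iii) *If $x$ is log-supermodular, then $(11k)^{-2R}\le\operatorname{per}x\le1$.*

(iv) *For every sublattice $B$ containing an assignment and every submodular $w$, we have $\Gamma-2R\ln(11k)\le\ln Z\le\Gamma$.*

PROOF. (i) By Lemma 3.3, every member of $\mathcal F(h^x/(2k^2))$ dominates $x$. By Lemma 3.2, there are at least $(4ek^2)^{-R}\tau(2h^x)$ of them, and $4e<11$. Conversely, let $\bar x$ be the mean of all dominating assignments. Crossing numbers are submodular costs, so $h^{\bar x}\le h^x$. Now apply (1) and Lemma 3.1 to $\bar x$.

(ii) This follows from (i) and Lemma 3.1.

(iii) Take $w=-\ln x$ on the support of $x$. Every dominating assignment has $\prod_{a\in M}x_a\ge e^{-\operatorname{Ent}(x)}$, so (ii) gives the lower bound. The permanent is at most the product of the section sums of the first chain.

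(iv) Apply (iii) to the scaling, and use (2). □

The constant array has permanent $(n!/n^n)^{k-1}$, so a loss exponential in $R$ is unavoidable in (iii).

Without costs, the base can be made independent of $k$, and no scaling is needed. The greedy algorithm accesses $B$ through the oracle MAXLE, which returns the largest element of $B$ below a given cell. Let $p^B_{ij}(s)$ be the largest integer $p\ge1$ such that $B$ has a cell with $a_i\le s-p+1$ and $a_j\ge s+p$, and also such a cell with $i,j$ exchanged. Let it be $0$ if there is none.

PROPOSITION 3.5. *If a sublattice $B$ contains an assignment, then the number of assignments it contains lies between $e^{-R}\tau(p^B)$ and $44^R\tau(p^B)$. One can compute $\tau(p^B)$ with $kn$ calls to MAXLE and $O(k^2n\log n)$ arithmetic operations.*

PROOF. Cells that witness the value $p\ge2$ at $s$ also witness $p-1$ at $s\pm1$, so Lemma 3.2 applies to $p^B$. The diagonal lies in $B$ by (F1). Hence (3) shows that every member of $\mathcal F(p^B)$ lies in $B$, which gives the lower bound.

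Let $p=p^B_{ij}(s)$. For one order of $i,j$, every cell of $B$ with $a_i\le s<a_j$ has $a_i>s-p$ or $a_j\le s+p$. Thus $h^x\le2p^B$ for every fractional assignment $x$ on $B$. The upper bound follows from (1) and Lemma 3.1.

Finally, call MAXLE for each label $(i,l)$ to find the largest cell with $a_i\le l$. Binary search on these answers gives $p^B$, and $n-1$ minimum spanning trees give $\tau(p^B)$. □

**4. An approximation scheme for a fixed number of indices.** We now show that $\operatorname{per}T$ nearly factors into permanents of bounded size. Indices with small crossing numbers are grouped together and treated exactly, and different groups behave almost independently. Theorem 3.4 is used to complete partial solutions. We write $T_{ij}$ for a two-dimensional marginal of $T$.

LEMMA 4.1. *If $T$ is a log-supermodular fractional assignment, then $T_{ij}(s,t)\,h^T_{ij}(s)\le1$ for all $s,t\in[n]$.*

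PROOF. Apply (F2) to $E=\{a_i=s,\ a_j=t\}$, with $E'=\{a_i\le s<a_j\}$ if $t\le s$, and $E'=\{a_j\le s<a_i\}$ otherwise. Each of $E\vee E'$ and $E\wedge E'$ lies in a section. □

The next lemma is in the spirit of Newman's (1980) covariance inequality for associated variables.

LEMMA 4.2. *Let $\nu,\nu'$ be distributions on $[n]^r$ that form the lower and upper layers of a log-supermodular array. Let $\kappa_j$ be the largest difference between the distribution functions of their $j$th marginals. Then $\|\nu'-\nu\|_1\le2^{r+2}\sum_j\kappa_j$.*

PROOF. Take expectations under $\bar\nu=(\nu+\nu')/2$, which is log-supermodular. The function $f=(\nu'-\nu)/\bar\nu$ increases on the support and has mean zero. Let $O^-$ and $O^+$ be the closed lower and upper orthants at a vector of marginal medians. By (F3), each has probability at least $2^{-r}$. Choose $c$ with $f\le c$ on $O^-$ and $f\ge c$ on $O^+$. Applying (F3) to $(f-c)_+$ and $(c-f)_+$ gives

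$$\|\nu'-\nu\|_1=\mathbb E|f|\le2\,\mathbb E|f-c|\le2\big(\mathbb E[f\mid O^+]-\mathbb E[f\mid O^-]\big).$$

In the coupling (F4), a pair can enter $O^+$ or leave $O^-$ only if some coordinate crosses its threshold. So $(\nu'-\nu)(O^+)$ and $(\nu-\nu')(O^-)$ are each at most $\sum_j\kappa_j$. □

LEMMA 4.3. *Let $T$ be log-supermodular, and let $y,m,q$ be as in §3, with $y$ supported where $T>0$. For some $u$, the matchings that use exactly the labels $(i,q_i(t-u))$, $i\in K$, $t\in[m]$, have total weight*

$$\sum_M\prod_{a\in M}T_a\ge\Big(\frac m{242k^2n}\Big)^{km}e^{-D(y\|T)}.$$

PROOF. Draw $\xi$ from $\rho/m$. Each pair $(q_i(\xi_i),\lceil\xi_i\rceil)$ takes at most $n+m\le2n$ values, and $\lceil\xi_i\rceil$ is uniform on $[m]$. So $\mathsf H(q_i(\xi_i)\mid\lceil\xi_i\rceil)\le\ln(2n/m)$, and

$$\operatorname{Ent}(y)\le\operatorname{Ent}(x)+km\ln(2n/m).$$

By Lemmas 3.1 and 3.2, the family in Lemma 3.3 has at least $(11k)^{-2km}e^{\operatorname{Ent}(x)}$ members. Take $w=-\ln T$. By Lemma 3.3 and Jensen's inequality, each member has $\int_0^1e^{-w(M_u)}du\ge e^{-w\cdot y}$. Sum over the family and choose the best $u$. □

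THEOREM 4.4. *Fix $k$ and $\varepsilon>0$. Given a sublattice $B\subseteq[n]^k$ and a rational submodular cost $w$, both listed explicitly, one can compute $Z(B,w)$ within a factor $e^{\varepsilon n}$ in deterministic polynomial time.*

PROOF. By (F1), $Z=0$ unless $B$ contains the diagonal, so assume that it does. We use a small constant $\gamma>0$ and a rapidly growing function $U(L)>2L$, fixed in Step 3. We assume that $n$ is large in terms of these, and solve smaller instances by enumeration. Constants in $O(\cdot)$ depend only on $k$. We write $o(n)$ for quantities of absolute value at most $\varepsilon'n$, where $\varepsilon'\to0$ as $\gamma\to0$. Let $T$ be the scaling of $(B,w)$, and let $h=h^T$.

*Step 1. Windows and blocks.* Take integers $L_1,\dots,L_J$ with $J=\lceil2k^2/\gamma\rceil$, $L_1\ge1/\gamma$ and $\gamma L_{t+1}\ge U(L_t)$. A cut $s$ is *ambiguous* for $L$ if $\gamma L<h_{ij}(s)<U(L)$ for some pair. Each cut is ambiguous for at most $\binom k2$ of the $L_t$. So some $L=L_t$ has at most $\gamma n/4$ ambiguous cuts, and some residue class modulo $L$ contains at most $\gamma n/(4L)$ of them. Write $U=U(L)$.

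A *window* is an interval $(s,s+L]\subseteq(0,n]$ with $s$ in this class and neither end ambiguous. At most $\gamma n$ positions lie outside the windows. By the Lipschitz property, in each window each pair is either *tied*, with $h_{ij}\le\gamma L$ at both ends, or *loose*, with $h_{ij}\ge U$ at both ends. By the triangle inequality, being tied is an equivalence relation.

A *block* is a pair $\beta=(G,S)$, where $G$ is a window and $S$ is one of its equivalence classes. Each label $(i,l)$ outside the windows also forms a block $(\{l\},\{i\})$. The blocks partition the labels, and their number is $N\le2k\gamma n$.

The *tied cuts* of a pair are the ends of its tied windows. Let $B'$ consist of the cells of $B$ in which no pair of coordinates is separated by one of its tied cuts. This is a sublattice containing the diagonal. Let $T'$ be the scaling of $(B',w)$.

A cell of $B'$ that uses a label of $\beta=(G,S)$ has $(a_i)_{i\in S}\in G^S$. We call this tuple its *unit* in $\beta$. Let $\mu_\beta$ be the distribution of the unit under $T'$, given that the cell meets $\beta$. It is log-supermodular and has uniform marginals on $G$. Let $P_\beta$ be the probability that $|G|$ independent units use each label of $\beta$ once. Theorem 3.4(iii), or Stirling's formula if $|S|=1$, gives $P_\beta\ge e^{-O(|G|)}$. We shall prove

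$$\ln Z(B,w)=\Gamma(B',w)+n+\sum_\beta\ln P_\beta+o(n).\tag{6}$$

*Step 2. Passing to $B'$ loses only a factor $e^{o(n)}$.* Fix an ordered pair $(i,j)$. Let $c(a)$ be the number of its tied cuts $s$ with $a_i\le s<a_j$, and let $c(M)=\sum_{a\in M}c(a)$. For a tied window $G=(t,t+L]$, we have $T\{a_i,a_j\in G\}\ge L-2\gamma L\ge L/2$. For $s\le t$, (F2) gives

$$T\{a_i\le s,\ a_j>t+L\}\cdot\frac L2\ \le\ T\{a_i\le s,\ a_j>t\}\cdot\gamma L .$$

A cell with $c(a)=c\ge1$ spans at least $c/2-1$ tied windows. Summing over its first tied cut shows that such cells have mass at most $(2n/L)\,\gamma L\,(2\gamma)^{c/2-1}=n(2\gamma)^{c/2}$. With $\theta=(8\gamma)^{-1/2}$, it follows that $\sum_aT_a\theta^{c(a)}\le2n$, and so

$$\sum_M\theta^{c(M)}\prod_{a\in M}T_a\le\frac{(2n)^n}{n!}\le(2e)^n .$$

Since $\operatorname{per}T\ge e^{-O(n)}$, at least half of $Z(B,w)$ comes from assignments with $c(M)=O(n/\ln\theta)=o(n)$ for every pair.

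We uncross such an assignment for the pair $(i,j)$, taking its tied cuts from left to right. At cut $s$, list the cells $a$ with $a_i\le s<a_j$ and the equally many cells $b$ with $b_j\le s<b_i$, each in increasing order of coordinate $i$. Replace corresponding cells $a,b$ by $a\wedge b$ and $a\vee b$. These swaps increase neither the cost nor any crossing number. The meets, and likewise the joins, again appear in increasing order of coordinate $i$. So the step can be undone from the set of meets, the set of joins, and $k$ bits per swap.

To record a meet, mark the label $(i,a_i)$. It lies between the previous tied cut and $s$, so it identifies $s$. To record a join, put a second kind of mark on the lower of the labels $(i,b_i)$ and $(j,a_j)$, together with the number $d\ge1$ of tied cuts from $s$ up to that label. The join is not touched again until the sweep has passed this label, so no label is marked twice in the same way. The swap lowers $c(M)$ by $d$.

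The whole record thus consists of two sets of $o(n)$ labels, a composition of an integer of size $o(n)$, and $o(n)$ bits. There are $e^{o(n)}$ such records. Treating all pairs in turn gives

$$Z(B,w)\ge Z(B',w)\ge e^{-o(n)}Z(B,w).\tag{7}$$

By (2), (7) and Theorem 3.4(iv), we also have $D(T'\|T)=\Gamma(B,w)-\Gamma(B',w)=O(n)$.

*Step 3. The units of a cell are almost independent.* Fix $(i,j)$, and let $s$ range over the left ends of its loose windows. Let $\alpha_s=\max_tT'_{ij}(s,t)$. Lemma 4.1 gives $T_{ij}(s,t)\le1/U$. Moreover $D(T'_{ij}\|T_{ij})\le D(T'\|T)=O(n)$, and the negative terms of this divergence sum to at least $-n$. Separating the values $\alpha_s$ above and below $U^{-1/2}$, we obtain $\sum_s\alpha_s=O(n/\ln U)$.

Rows $s$ and $s+L+1$ of $T'_{ij}$ exist because $h_{ij}(s)\ge U$, and they are stochastically ordered by (F4). Let $\kappa_s$ be the largest difference of their distribution functions, and $\Delta_s$ the difference of their means. The former difference falls by at most $\alpha_s$ with each step to the left, so $\Delta_s\ge\kappa_s^2/(2\alpha_s)$. The row means increase, so $\sum_s\Delta_s\le2n$. By the Cauchy–Schwarz inequality,

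$$\sum_s\kappa_s=O\big(n/\sqrt{\ln U}\big).\tag{8}$$

For a unit $\sigma$ in the support of $\mu_\beta$, let $\nu_\sigma$ be the conditional distribution of the coordinates outside $S$ under $T'$. Let $o$ be the least element of $G^S$. By (F3), $\mu_\beta(o)\ge L^{-|S|}$. Suppose that $G=(s,s+L]$, $i\in S$ and $j\notin S$. A cell with $a_i=s$ has all its $S$-coordinates below $G$, and a cell with $a_i=s+L+1$ has them all above $G$. By (F4), the $j$th marginal of every $\nu_\sigma$ therefore lies stochastically between the two rows just considered. Lemma 4.2 and (8) give

$$E:=\sum_{\beta=(G,S)}|G|\sum_\sigma\|\nu_\sigma-\nu_o\|_1=O\big(L^{k+1}n/\sqrt{\ln U}\big).$$

The *type* of a cell is the set $Q$ of blocks it meets. For a cell composed of units $\sigma_\beta$, $\beta\in Q$, from the respective supports, let

$$\omega(a)=T'_a\Big/\prod_{\beta\in Q}\mu_\beta(\sigma_\beta).$$

Let $\lambda_Q$ be the minimum of $\omega$ over these cells, and let $\mathbf o$ be the least of them. Let $E_Q$ collect the terms $|G|\,|\nu_\sigma(b)-\nu_o(b)|$ of $E$ for which $(\sigma,b)$ has type $Q$.

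The mass $T'(Q)$ of type $Q$ is the mean of $\omega$ over independent units. Replace these by least units one at a time. Since $T'_{(\sigma,b)}=|G|\mu_\beta(\sigma)\nu_\sigma(b)$, this gives $|T'(Q)-\omega(\mathbf o)|\le L^kE_Q$. Next, let $a^\beta$ agree with $a$ in block $\beta$ and with $\mathbf o$ elsewhere. If $\omega(\mathbf o)>0$, log-supermodularity gives

$$\omega(a)\ge\omega(\mathbf o)\prod_{\beta\in Q}\frac{\omega(a^\beta)}{\omega(\mathbf o)}\ge\omega(\mathbf o)-\sum_{\beta\in Q}|\omega(a^\beta)-\omega(\mathbf o)|\ge\omega(\mathbf o)-L^kE_Q .$$

The resulting bound is trivial if $\omega(\mathbf o)=0$. Hence $|\lambda|\ge n-2L^kE$. We choose $U(L)$ so large that $\delta=1-|\lambda|/n$ satisfies $\delta\le\gamma$ and $2\delta^{1/L^3}\le e^{-L}$.

For a vector $f$ indexed by types, let $\tilde f$ be the array that spreads each $f_Q$ according to $\prod_{\beta\in Q}\mu_\beta$. Thus $\tilde\lambda\le T'$.

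*Step 4. The upper bound in* (6). Draw $n$ independent cells from $T'/n$. They form an assignment with probability $P=n!\,n^{-n}\operatorname{per}T'$. By (2) and (7), it suffices to show that $P=e^{o(n)}\prod_\beta P_\beta$.

Regard each cell as either *smooth*, drawn from $\tilde\lambda$, or *rough*, drawn from $T'-\tilde\lambda$. There are more than $n/L^3$ rough cells with probability at most $2^n\delta^{n/L^3}\le e^{-Ln}$. Otherwise at most $kn/L^3$ blocks are *spoiled*, that is, met by a rough cell. The product of $P_\beta$ over these blocks is then $e^{-o(n)}$.

Given the rough cells and the types of the smooth ones, all units of smooth cells are independent with distributions $\mu_\beta$. An unspoiled block is therefore covered exactly with probability $P_\beta$ or $0$. So $P\le e^{-Ln}+e^{o(n)}\prod_\beta P_\beta$. The first term is negligible, since $\prod_\beta P_\beta\ge e^{-O(n)}$.

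*Step 5. The lower bound in* (6). Discard the types with $\lambda_Q=0$. Let $V$ be the incidence matrix of blocks against types, with columns $V_Q\in\mathbb R^N$. For a nonnegative integer vector $Y$, let $\Pi(Y)=\prod_Q\lambda_Q^{Y_Q}/Y_Q!$. A matching *fits* $Y$ if, for each block $\beta=(G,S)$, it uses the same $|G|-(VY)_\beta$ positions of $G$ in every chain $i\in S$. Let $W(Y)$ be the total $T'$-weight of these matchings.

CLAIM. *For some $\eta$ tending to zero with $\gamma$,*

$$\sum_{(1-3\eta)n\le|Y|\le n}\Pi(Y)W(Y)\ge e^{-o(n)}\frac{n^n}{n!}.$$

PROOF OF THE CLAIM. By Vapnik and Chervonenkis (1971), for each $\eta>0$ there is $C(\eta)$ with the following property. With probability at least $1/2$, the empirical distribution of $n\ge C(\eta)N$ independent points of $\mathbb R^N$ is within $\eta$ of their common law on every half-space. Since $N\le2k\gamma n$, this applies with some $\eta\ge2k\gamma$ that tends to zero with $\gamma$. Let $X$ count the types in $n$ draws from $\lambda/|\lambda|$. The outcomes $X$ with the half-space property for the points $V_Q$ satisfy $\sum_X\Pi(X)\ge|\lambda|^n/(2\,n!)$.

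For such an $X$, linear programming duality gives

$$\max\{|f|:Vf=Vg,\ 0\le f\le X,\ 0\le g\le\lambda\}=\min_{v\in\mathbb R^N}\sum_Q\big[X_Q(1-v\cdot V_Q)_++\lambda_Q(v\cdot V_Q)_+\big].$$

With $H_t=\{Q:v\cdot V_Q\le t\}$, the sum on the right is at least

$$\int_0^1\big(X(H_t)+|\lambda|-\lambda(H_t)\big)\,dt\ge|\lambda|-\eta n .$$

Fix an optimal $g$ and take $f$ basic, so that at most $N$ of its entries are fractional. Let $Y=\lfloor f\rfloor$ and $Y'=X-Y$. This pair of nonnegative integer vectors is *admissible*, meaning that $|Y|+|Y'|=n$, $|Y'|\le3\eta n$, and

$$V(Y+z)=Vg\quad\text{for some }0\le z\le Y',\ \ 0\le g\le\lambda .$$

Let $\Sigma(Y)$ be the sum of $\Pi(Y')$ over all admissible pairs $(Y,Y')$. Since $\Pi(X)\le\Pi(Y)\Pi(Y')$, it remains to prove $W(Y)\ge e^{-o(n)}\Sigma(Y)$.

Fix $Y$ with $\Sigma(Y)>0$, and let $m=n-|Y|$. Draw $Y'$ with probability $\Pi(Y')/\Sigma(Y)$, choose $z,g$ for it, and set

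$$\zeta=\mathbb E\,\widetilde{Y'},\qquad y=\mathbb E\,(\tilde z+T'-\tilde g).$$

Then $0\le y\le\zeta+T'$ and $|y|=|\zeta|=m$. The section sum of $y$ at each label of $\beta$ is $1-(VY)_\beta/|G|$. If $m=0$, the empty matching fits and $W(Y)=\Sigma(Y)=1$. So assume $m\ge1$.

The law of $Y'$ has nonnegative divergence from the product of Poisson laws with the same means. Written out, this says

$$\ln\Sigma(Y)\le m-D(\zeta\|\tilde\lambda)\le m-D(\zeta\|T').$$

By $\ln(1+t)\le t$ and Jensen's inequality,

$$D(y\|T')\le\sum_a(\zeta_a+T'_a)\ln\Big(1+\frac{\zeta_a}{T'_a}\Big)\le D(\zeta\|T')+m\ln\Big(1+\frac nm\Big)+m .$$

For $i,j\in S$, the sums $y\{a_i\le l\}$ and $y\{a_j\le l\}$ agree at the left end of $G$, because $y$ is supported on $B'$. They therefore agree throughout $G$, across which they increase by the integer $|G|-(VY)_\beta$. So the matchings of Lemma 4.3 fit $Y$. Since $m\ln(2n/m)=o(n)$, that lemma gives $W(Y)\ge e^{-o(n)}\Sigma(Y)$. □

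Return to the sample of Step 4. Let $\mathcal E_m$ be the event that the first $n-m$ cells are smooth, with type counts $Y$ say, and the last $m$ cells form a matching that fits $Y$. Then

$$\Pr(\mathcal E_m)=\frac{(n-m)!\,m!}{n^n}\sum_{|Y|=n-m}\Pi(Y)W(Y).$$

By the Claim, this is at least $e^{-o(n)}$ for some $m\le3\eta n$. The same holds if we also require at most $n/L^3$ rough cells.

These requirements do not involve the units of the first $n-m$ cells. In a spoiled block, those units can cover the remaining labels by lying on the diagonal. This has probability at least

$$\prod_{l\in G}\mu_\beta(l\mathbf 1)\ge\frac{P_\beta}{(L!)^k}\ge e^{-O(L\ln L)},$$

because, by (F1), the diagonal gives the largest of the at most $(L!)^k$ terms of $P_\beta$. Hence, with probability at least $e^{-o(n)}$, every block is met by exactly $|G|$ cells and every spoiled block is covered exactly.

This last event does not involve the units in unspoiled blocks. Given it, those blocks are all covered exactly with probability at least $\prod_\beta P_\beta$. This proves (6).

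*Step 6. Computation.* The two scalings solve concave maximization problems in at most $n^k$ variables. The ellipsoid method finds feasible solutions with inverse polynomial error in value (Grötschel et al. 1988). By (2) and Pinsker's inequality, we obtain $T$ and $T'$ within $1/n$ in $\ell_1$. Running Step 1 on the approximation to $T$ only replaces the bounds $\gamma L$ and $U$ by $\gamma L+1$ and $U-1$, which affects constants alone. Each $P_\beta$ is a polynomial of bounded size in the entries of $\mu_\beta$ and is bounded below by a constant. So (6) can be evaluated with error $o(n)$ in polynomial time. Taking $\gamma$ small completes the proof. □

**5. Consequences and open questions.** The construction in §3 does not depend on the cost, so it respects any number of submodular budgets at once. Examples are the diameter and weighted distance costs of Queyranne et al. (1998, §5) for resources on a line.

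PROPOSITION 5.1. *Let $w_1,\dots,w_r$ be submodular on a sublattice $B$. Suppose that some fractional assignment on $B$ satisfies $w_t\cdot x\le b_t$ for all $t$, and let $E^*$ be the largest value of $\operatorname{Ent}(x)$ among those that do. Then the number of assignments in $B$ meeting all the budgets lies between $(11k)^{-2R}e^{E^*}$ and $e^{E^*}$.*

PROOF. Apply Theorem 3.4(ii) to the maximizer, and apply (1) to the uniform distribution on these assignments. □

When no two labels share much mass, the van der Waerden constant itself emerges.

PROPOSITION 5.2. *For every $k$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $T$ is a log-supermodular fractional assignment whose two-dimensional marginals have all entries at most $\delta$, then $|\ln\operatorname{per}T+(k-1)n|\le\varepsilon n$.*

PROOF. Note that $n\ge1/\delta$. Apply (6) to the support of $T$ with $w=-\ln T$. A tied window would carry mass at least $L/2$ on $L^2$ entries of some $T_{ij}$, which is impossible for small $\delta$. Hence $B'=B$, $\Gamma=0$, and each window has $k$ blocks with $P_\beta=L!/L^L$. So $\sum_\beta\ln P_\beta=-kn+o(n)$. □

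Two questions remain. First, we have not determined the best constant in Theorem 3.4(iii). Dow and Gibson (1987) conjectured the bound $(n!/n^n)^{k-1}$ for convex combinations of assignments, and this is false in general (see Taranenko 2016). It may hold for log-supermodular fractional assignments. Second, we do not know whether $Z(B,w)$ has a fully polynomial randomized approximation scheme for fixed $k\ge3$, as it does for $k=2$.
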